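\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tabularx}
\usepackage[round]{natbib}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ub}{\bar{\mathbf{u}}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dtp}[2]{\langle #1,#2\rangle}
\newcommand{\shfw}{\texttt{Shrunken FW}}
\newcommand{\subfw}{\texttt{Submodular FW}}

\title{Continuous DR-Submodular Maximization:\\
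A Short Proof of the $1/e$ Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous DR-submodular functions need not be concave or monotone.
Nevertheless, the \shfw{} algorithm maximizes a smooth non-negative function
of this class over a down-closed convex set to within a factor of $1/e$. The
standard proof bounds the coordinates of the iterates, and then converts this
bound into a bound on function values by extrapolating along a ray.

In this paper, we give a proof that needs neither step. We follow the
\emph{residual optimum}, the best value reachable by adding a feasible vector
to the current point. One vector identity shows that a step of size $\gamma$
destroys at most a $\gamma$ fraction of it. Together with the usual
Frank-Wolfe inequality, this proves the theorem of Bian, Buhmann and Krause
for every iterate, without its $O(\gamma^2)$ remainder. The same proof works
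when the box domain is replaced by a convex set that is closed under
coordinate-wise maximum.
\end{abstract}

\section{Introduction}

A function has diminishing returns if an extra unit of any resource is worth
less when more resources are already present. Over a box $\X\subseteq\R^n$,
this is formalized as follows.

\begin{definition}[DR-submodularity]\label{def_dr}
A function $f:\X\to\R$ is \emph{DR-submodular} if
\[
f(\ba+s\be_i)-f(\ba)\ \ge\ f(\bb+s\be_i)-f(\bb)
\]
for all $\ba\le\bb$, all coordinates $i$ and all $s\ge0$ for which the four
points belong to $\X$.
\end{definition}

\citet{bian2020} develop a theory of maximizing such functions over a
down-closed convex set $\cP\subseteq\X$. It culminates in the theorem of their
Section~8.2, first given by \citet{bian2017b}, which we take as their main
theorem: even without monotonicity, $K$ iterations of \shfw{} reach a $1/e$
fraction of the optimal value $f(\x^*)$, up to an error of order $1/K$. The
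algorithm moves from $\x^k$ to $\x^k+\gamma\bv^k$, with $\gamma=1/K$ and
$\bv^k\in\cP$. The difficulty is that these moves are never undone, so early
moves may spoil the gains available later. We describe two ways to control this
loss.

\paragraph{Tracking the Coordinates.}
Take $\X=[0,1]^n$ for illustration. The standard proof shows by induction that
$\|\x^k\|_\infty\le1-(1-\gamma)^k$. It then proves separately that
\begin{equation}\label{eq_old}
f(\x\vee\x^*)\ \ge\ (1-\|\x\|_\infty)\,f(\x^*),
\end{equation}
by stretching the segment from $\x^*$ to $\x\vee\x^*$ by the factor
$1/\|\x\|_\infty$ and checking that it stays in the box. Finally, it checks
that the algorithm was allowed to move towards $\x^k\vee\x^*$.

\paragraph{Tracking the Residual Optimum.}
Suppose instead that we stand at $\x$ with a plan to add $\z\in\cP$, and the
algorithm adds $\gamma\bv$. We keep the plan, except that we remove a $\gamma$
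fraction of its overlap $\z\wedge\bv$ with $\bv$. The revised plan ends at
\[
(1-\gamma)(\x+\z)+\gamma\bigl(\x+(\z\vee\bv)\bigr).
\]
This mixes the old destination with a point above it. Since $f$ is non-negative
and concave along non-negative directions, a $1-\gamma$ fraction of the plan's
value survives. This observation replaces all three steps of the previous
paragraph.

\paragraph{Organization of the Paper.}
Section~\ref{sec_background} reviews earlier analyses.
Section~\ref{sec_properties} defines the residual optimum and proves the key
lemma. Section~\ref{sec_mono} records the monotone guarantee.
Section~\ref{sec_nonmono} proves the main theorem and compares the proof with
its predecessors, and Section~\ref{sec_conclusion} concludes. Standard
arguments are written out in the appendix, so that no cited result is needed.

\section{Background and Related Work}\label{sec_background}

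\paragraph{Notation.}
Vectors are set in boldface, and $\be_i$ is the $i^{\text{th}}$ standard basis
vector. The order $\le$, the maximum $\vee$ and the minimum $\wedge$ act
coordinate by coordinate. We write $\|\cdot\|$ for the Euclidean norm and use
the convention $0^0=1$.

\subsection{The $1/e$ Guarantee over Discrete Domains}

\citet{buchbinder2014} obtain the ratio $1/e$ for submodular set functions $F$
under a cardinality bound $K$ with the Random Greedy algorithm. Its analysis
can be written as two recurrences; see \citet[Section~2.2]{chen2024}. With $S_k$
the current set and $O$ an optimum, one recurrence bounds the progress in terms
of $\mathbb{E}F(S_k\cup O)$. The other says that this quantity keeps a $1-1/K$
fraction of its value in each step. This is the closest precedent for our
argument, and we borrow its two-recurrence structure. The idea of following the
best completion of a partial solution also appears in \citet{buchbinder2014},
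in the analysis of Residual Random Greedy for matroids.

\subsection{The $1/e$ Guarantee over Continuous Domains}

The coordinate-based argument goes back to the measured continuous greedy
algorithm of \citet{feldman2011} for multilinear extensions.
\citet{bian2017b,bian2020} carry it over to DR-submodular functions, with a
form of \eqref{eq_old} adapted from \citet{chekuri2015}. \citet{du2022}
organizes it around a Lyapunov function. The simplest complete discrete-time
treatment we know is that of \citet[Section~3.2]{mitra2021}, for a closely
related update rule. They keep the coordinate bound and the extrapolation, but
solve the final recurrence exactly. The resulting coefficient
$k\gamma(1-\gamma)^{k-1}$, familiar from Random Greedy, is also the one we
obtain.

\citet{buchbinder2024} point out how widely \eqref{eq_old} is relied upon. They
replace it with a stronger bound that depends on the entire trajectory, and
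reach the ratio $0.401$. More recently, \citet{aggarwal2026} reach $2\sqrt3-3$,
and \citet{chen2026} characterize the optimal ratio. These results concern
other algorithms and need considerably longer arguments.

\subsection{Our Contributions}

\paragraph{A simpler proof of the main theorem.}
Lemma~\ref{lem_decay} replaces the coordinate bound, the extrapolation lemma
and the comparison with $\x^k\vee\x^*$. We are not aware of an earlier use of
this lemma for DR-submodular maximization. The other ingredients of our proof
are standard.

\paragraph{Weaker assumptions on the domain.}
The proof never mentions the upper corner of the box. It therefore applies to
domains on which \eqref{eq_old} is false (Section~\ref{sec_remarks}).

\section{Properties of the Residual Optimum}\label{sec_properties}

\subsection{The Maximization Problem}

We work in the setting of \citet{bian2020}:
\begin{equation}\label{setup}
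\max_{\x\in\cP}f(\x),\qquad \zero\in\cP\subseteq\X=[\zero,\ub].\tag{P}
\end{equation}
The function $f:\X\to\R_+$ is DR-submodular and differentiable, and $\nabla f$
is $L$-Lipschitz. The set $\cP$ is convex, has diameter $D$, and is
\emph{down-closed}: $\zero\le\y\le\z$ and $\z\in\cP$ imply $\y\in\cP$.
Coordinates with $\bar u_i=0$ play no role and are discarded. We assume that an
optimum $\x^*$ and the linear maximizers used by the algorithms exist, as they
do whenever $\cP$ is closed.

We need three standard inequalities, which are proved in
Appendix~\ref{app_basic}.

\begin{proposition}[Directional concavity and smoothness]\label{prop_basic}
Let $\gamma\in[0,1]$. For $\ba\le\bb$ in $\X$,
\begin{align}
f((1-\gamma)\ba+\gamma\bb)&\ \ge\ (1-\gamma)f(\ba)+\gamma f(\bb),
  \label{eq_chord}\\
\dtp{\bb-\ba}{\nabla f(\ba)}&\ \ge\ f(\bb)-f(\ba).\label{eq_tangent}
\end{align}
For $\bv\in\cP$ and $\x,\ \x+\gamma\bv\in\X$,
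\begin{equation}\label{eq_smooth}
f(\x+\gamma\bv)\ \ge\ f(\x)+\gamma\dtp{\bv}{\nabla f(\x)}
-\tfrac12LD^2\gamma^2.
\end{equation}
\end{proposition}

\subsection{Decay Along Feasible Steps}

\begin{definition}[Residual set and residual optimum]\label{def_residual}
For $\x\in\X$, let
\[
\cP(\x):=\{\z\in\cP\mid\x+\z\in\X\},\qquad
R(\x):=\sup_{\z\in\cP(\x)}f(\x+\z).
\]
\end{definition}

Note that $\x+\z$ need not lie in $\cP$, and that $R(\zero)=f(\x^*)$. Taking
$\ba=\x$ and $\bb=\x+\z$ in \eqref{eq_tangent} gives
\begin{equation}\label{eq_gap}
\sup_{\z\in\cP(\x)}\dtp{\z}{\nabla f(\x)}\ \ge\ R(\x)-f(\x).
\end{equation}
So a good direction exists as long as $R(\x)$ is large. The key lemma says that
$R$ decays slowly, whichever direction is taken.

\begin{lemma}[Decay of the residual optimum]\label{lem_decay}
For $\x\in\X$, $\bv\in\cP(\x)$ and $\gamma\in[0,1]$,
\[
R(\x+\gamma\bv)\ \ge\ (1-\gamma)R(\x).
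\]
\end{lemma}

\begin{proof}
Given $\z\in\cP(\x)$, put $\z':=\z-\gamma(\z\wedge\bv)$. Then
$\zero\le\z'\le\z$, so $\z'\in\cP$. Since
$(\z\wedge\bv)+(\z\vee\bv)=\z+\bv$,
\begin{equation}\label{eq_identity}
(\x+\gamma\bv)+\z'\ =\ (1-\gamma)(\x+\z)
+\gamma\bigl[(\x+\z)\vee(\x+\bv)\bigr].
\end{equation}
This point lies in $\X$, which is convex and closed under $\vee$. Hence
$\z'\in\cP(\x+\gamma\bv)$. By \eqref{eq_chord} and $f\ge0$, the value of $f$ at
this point is at least $(1-\gamma)f(\x+\z)$. Take the supremum over $\z$.
\end{proof}

\section{The Guarantee for Monotone DR-Submodular Maximization}
\label{sec_mono}

When $f$ is nondecreasing, $R$ never falls below $f(\x^*)$, and \eqref{eq_gap}
suffices. This gives the guarantee for \subfw{}
\citep[Section~7.2]{bian2020}, which is due to \citet{bian2017a}. We record it
for completeness. Its proof, in Appendix~\ref{app_mono}, is the usual one.

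\begin{theorem}[Monotone guarantee]\label{thm_mono}
Let $f$ be nondecreasing, $\alpha\in(0,1]$ and $\delta\ge0$, and let
$\gamma_0,\dots,\gamma_{K-1}>0$ sum to $1$. Let $\x^0=\zero$ and
$\x^{k+1}=\x^k+\gamma_k\bv^k$, where $\bv^k\in\cP$ satisfies
\[
\dtp{\bv^k}{\nabla f(\x^k)}\ \ge\
\alpha\max_{\bv\in\cP}\dtp{\bv}{\nabla f(\x^k)}-\tfrac12\delta\gamma_kLD^2.
\]
Then $\x^K\in\cP$ and
\[
f(\x^K)\ \ge\ (1-e^{-\alpha})f(\x^*)+e^{-\alpha}f(\zero)
-\frac{LD^2(1+\delta)}{2}\sum_{k=0}^{K-1}\gamma_k^2.
\]
\end{theorem}

\section{The Guarantee for Non-Monotone DR-Submodular Maximization}
\label{sec_nonmono}

\subsection{\shfw: Follow the Residual Optimum}

On the box, $\cP(\x)=\{\bv\in\cP\mid\bv\le\ub-\x\}$. This is exactly the set
searched by the shrunken linear maximization oracle of \citet{bian2020}, so
their algorithm can be written as Algorithm~\ref{alg_shrunken}.

\begin{algorithm}[htbp]
\caption{\shfw{} \citep{bian2017b,bian2020}}\label{alg_shrunken}
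\KwIn{Problem \eqref{setup}; number of iterations $K\ge1$}
$\x^0\leftarrow\zero$, $\gamma\leftarrow1/K$\;
\For{$k=0,\dots,K-1$}{
  choose $\bv^k\in\arg\max_{\bv\in\cP(\x^k)}\dtp{\bv}{\nabla f(\x^k)}$\;
  $\x^{k+1}\leftarrow\x^k+\gamma\bv^k$\;
}
\KwOut{$\x^K$}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm_main}
For $k=1,\dots,K$, let $t_k:=k\gamma$. The iterate $\x^k$ of
Algorithm~\ref{alg_shrunken} lies in $\cP$ and satisfies
\begin{equation}\label{eq_main}
f(\x^k)\ \ge\ k\gamma(1-\gamma)^{k-1}f(\x^*)-\frac{LD^2}{2}k\gamma^2
\ \ge\ t_ke^{-t_k}f(\x^*)-\frac{LD^2}{2}k\gamma^2.
\end{equation}
\end{theorem}

The statement of \citet{bian2020} is the last bound with a further
$O(\gamma^2)f(\x^*)$ subtracted. Setting $k=K$ gives the approximation ratio.

\begin{corollary}
Algorithm~\ref{alg_shrunken} returns a feasible point with
$f(\x^K)\ge\frac1ef(\x^*)-\frac{LD^2}{2K}$.
\end{corollary}

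\begin{proof}[Proof of Theorem~\ref{thm_main}]
The point $\x^k=\gamma\sum_{j<k}\bv^j$ is a convex combination of
$\zero,\bv^0,\dots,\bv^{k-1}$, so it lies in $\cP$. Applying
Lemma~\ref{lem_decay} $j$ times gives $R(\x^j)\ge(1-\gamma)^jf(\x^*)$. Put
$\varepsilon:=LD^2\gamma^2/2$. By \eqref{eq_smooth}, the choice of $\bv^j$ and
\eqref{eq_gap},
\[
f(\x^{j+1})-(1-\gamma)f(\x^j)\ \ge\ \gamma R(\x^j)-\varepsilon
\ \ge\ \gamma(1-\gamma)^jf(\x^*)-\varepsilon.
\]
Multiply by $(1-\gamma)^{k-1-j}\in[0,1]$ and sum over $j=0,\dots,k-1$. The left
side telescopes:
\[
f(\x^k)-(1-\gamma)^kf(\zero)\ \ge\ k\gamma(1-\gamma)^{k-1}f(\x^*)-k\varepsilon.
\]
As $f(\zero)\ge0$, the first inequality in \eqref{eq_main} follows. The second
is immediate for $K=1$. For $K\ge2$ it follows from
\[
(1-\gamma)^{-(k-1)}=\Bigl(1+\frac1{K-1}\Bigr)^{k-1}
\le e^{(k-1)/(K-1)}\le e^{k/K}.\qedhere
\]
\end{proof}

\subsection{Remarks on the Proof}\label{sec_remarks}

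\paragraph{What Has Been Removed.}
Table~\ref{tab_compare} lists the steps that each proof needs beyond the
standard inequalities of Proposition~\ref{prop_basic}. In earlier proofs, the
factor $(1-\gamma)^k$ first arises as a distance to the boundary of the box, and
must then be transferred to function values. Here it arises directly as a ratio
of function values. The optimum enters only through $R(\zero)=f(\x^*)$.

\begin{table}[htbp]
\centering\small
\caption{Steps in proofs of the $1/e$ guarantee}\label{tab_compare}
\begin{tabularx}{\textwidth}{|l|*{3}{>{\raggedright\arraybackslash}X|}}
\hline
Proof & Coordinate bound & Value still reachable & Final step\\
\hline\hline
\citet{bian2020} & induction & extrapolation lemma, then the coordinate bound
 & induction with approximations of $e^{-t}$\\
\hline
\citet{mitra2021} & induction & extrapolation, using the coordinate bound
 & exact induction\\
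\hline
\citet{du2022} & Gr\"onwall's inequality & cites \eqref{eq_old}, then the
 coordinate bound & Lyapunov function, then discretization\\
\hline
This paper & not needed & identity \eqref{eq_identity} & telescoping sum\\
\hline
\end{tabularx}
\end{table}

Solving the recurrence exactly also avoids a delicate point in
\citet[Appendix~E.3]{bian2020}. The induction there absorbs a new $O(\gamma^2)$
term in every step, so as written its hidden constant can grow with $k$.
Theorem~\ref{thm_main} confirms that their stated bound is correct.

\paragraph{Domains Other Than Boxes.}
The proofs of Lemma~\ref{lem_decay} and Theorem~\ref{thm_main} use only three
properties of the box: it contains $\zero$, it is convex, and it is closed
under $\vee$.

\begin{corollary}[General domains]\label{cor_general}
Let $\X\subseteq\R^n_+$ be compact, convex and closed under $\vee$. Let
$\cP\subseteq\R^n_+$ be compact, convex and down-closed, with diameter $D$.
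Suppose both sets contain $\zero$, and let $f$ be differentiable near $\X$. On
$\X$, suppose that $f$ is non-negative, has $L$-Lipschitz gradients, and is
concave along non-negative directions. Then the iterates of
Algorithm~\ref{alg_shrunken} lie in $\cP\cap\X$ and satisfy \eqref{eq_main},
where $\x^*$ maximizes $f$ over $\cP\cap\X$.
\end{corollary}

\begin{proof}
Inequalities \eqref{eq_chord}--\eqref{eq_smooth} follow from the hypotheses,
and $R(\zero)=f(\x^*)$ because $\cP(\zero)=\cP\cap\X$. The iterates stay in
$\X$ because $\x^{k+1}=(1-\gamma)\x^k+\gamma(\x^k+\bv^k)$. The two proofs now
apply unchanged.
\end{proof}

For instance, $\X$ may be cut out of the unit cube by precedence constraints
$x_j\le x_i$, so that $\cP\cap\X$ need not be down-closed. If $f$ is a
non-negative DR-submodular function on the whole cube, the standard proof can
be adapted to this case too. If $f$ is non-negative only on $\X$, however,
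\eqref{eq_old} can fail. Take $0<\eta<1$ and
\[
\X=\{\x\mid0\le x_2\le x_1\le1\},\qquad \cP=[0,\eta]\times[0,1],\qquad
f(\x)=x_1-x_2.
\]
Then $\x^*=(\eta,0)$, and the feasible point $\x=(\eta,\eta)$ has
$f(\x\vee\x^*)=0<(1-\eta)f(\x^*)$. Lemma~\ref{lem_decay} still holds here, so
it is not a restatement of \eqref{eq_old}.

\section{Conclusion}\label{sec_conclusion}

A step of \shfw{} gains a $\gamma$ fraction of the gap to the residual optimum,
up to the smoothness error, and costs at most a $\gamma$ fraction of that
optimum. The first fact is the usual Frank-Wolfe inequality, and the second
follows from one vector identity. Together they prove the $1/e$ guarantee with
no estimate on the coordinates of the iterates.

\appendix
\begin{center}\LARGE\bf Appendix\end{center}

\section{Proof of Proposition~\ref{prop_basic}}\label{app_basic}

Let $\ba\le\bb$ in $\X$. If $b_i<\bar u_i$, divide the inequality of
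Definition~\ref{def_dr} by $s$ and let $s\downarrow0$ to get
$\nabla_if(\ba)\ge\nabla_if(\bb)$. If $b_i=\bar u_i$, apply this to
$\rho\ba\le\rho\bb$ and let $\rho\uparrow1$, using the continuity of
$\nabla f$. Thus $\nabla f$ reverses the order on $\X$.

It follows that $\phi(s):=f(\ba+s(\bb-\ba))$ has the nonincreasing derivative
$\phi'(s)=\dtp{\bb-\ba}{\nabla f(\ba+s(\bb-\ba))}$ on $[0,1]$, so $\phi$ is
concave. Hence $\phi(\gamma)\ge(1-\gamma)\phi(0)+\gamma\phi(1)$ and
$\phi'(0)\ge\phi(1)-\phi(0)$. These are \eqref{eq_chord} and
\eqref{eq_tangent}.

For \eqref{eq_smooth}, note that $\|\bv\|\le D$ because $\zero,\bv\in\cP$.
Therefore
\[
f(\x+\gamma\bv)-f(\x)-\gamma\dtp{\bv}{\nabla f(\x)}
=\int_0^\gamma\dtp{\bv}{\nabla f(\x+s\bv)-\nabla f(\x)}\,ds
\ \ge\ -\int_0^\gamma LD^2s\,ds,
\]
and the right side equals $-LD^2\gamma^2/2$. \qed

\section{Proof of Theorem~\ref{thm_mono}}\label{app_mono}

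Each iterate is a convex combination of $\zero$ and the vectors $\bv^j$, so it
lies in $\cP$. For $\x\in\X$, the vector $(\x\vee\x^*)-\x$ lies between $\zero$
and $\x^*$, and so belongs to $\cP(\x)$. Hence
$R(\x)\ge f(\x\vee\x^*)\ge f(\x^*)$.

Put $\Delta_k:=f(\x^*)-f(\x^k)\ge0$. Since $\cP(\x^k)\subseteq\cP$, inequality
\eqref{eq_gap} gives $\max_{\bv\in\cP}\dtp{\bv}{\nabla f(\x^k)}\ge\Delta_k$. By
\eqref{eq_smooth} and the choice of $\bv^k$,
\[
\Delta_{k+1}\ \le\ (1-\alpha\gamma_k)\Delta_k+\tfrac12(1+\delta)LD^2\gamma_k^2
\ \le\ e^{-\alpha\gamma_k}\Delta_k+\tfrac12(1+\delta)LD^2\gamma_k^2.
\]
Iterating and using $\sum_k\gamma_k=1$ yields
$\Delta_K\le e^{-\alpha}\Delta_0+\frac12(1+\delta)LD^2\sum_k\gamma_k^2$, which
is the stated bound. \qed

\end{document}
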